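# Tight Time Bounds for Data Allocation Without Copying over Dynamic Directed Networks with Known Neighbor IDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long it takes to carry out an optimal allocation over a dynamic directed network of $n$ nodes. The load can be split and moved, but not copied. Nodes see the IDs of their current neighbors, messages may be long, and flooding takes at most a known number $D$ of time steps. We (i) present a deterministic algorithm which reduces the misplaced load by a factor $\varepsilon\le 1/2$ in $O(n^2D\log(1/\varepsilon))$ steps, and (ii) prove a matching worst-case lower bound for all algorithms, including randomized ones, when $n\ge128$ and $D\ge 8\log_2 n$. If the network is strongly connected at every step, the optimal worst-case time is therefore $\Theta(n^3\log(1/\varepsilon))$, although the allocation can be computed in $n$ steps. A randomized version of the algorithm reaches the exact allocation and ceases transmissions in $O(n^2D\log n)$ expected steps. Finally, we show that one spare copy of a data set breaks the lower bound, while any constant number of copies still requires $\Omega(nD)$ expected steps when $8\log_2n\le D\le n$.

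## I. Introduction

A data allocation problem has two parts. The nodes must find out how much data each of them should store, and the data must then reach those nodes. Rikos, Hadjicostis, and Johansson [1] addressed the first part over dynamic undirected networks. Their algorithm obtains the exact optimum in finite time and then stops transmitting. They left the extension to dynamic directed networks open.

With unique IDs and long messages, the first part is easy even over directed networks, since the nodes can flood their inputs [2]. Flooding does not solve the second part. Jobs, energy, and goods cannot be duplicated, and storing a database at every node defeats the purpose of allocating it.

Over undirected networks, load can be moved by diffusion, in which the two ends of a link compare their loads [3]–[5]. Over a directed link, the sender does not hear the receiver. It has to give its load away before learning where the receiver can pass it on, and by the time it learns this, the network may have changed. To our knowledge, neither a polynomial upper bound nor a superlinear lower bound valid for all algorithms has been published for this problem.

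**Main Contributions.** We consider graph sequences which are fixed in advance and have flooding time at most a known $D$. Nodes see their neighbors' IDs, and message sizes and link capacities are unrestricted. Our contributions are the following.

- We present a deterministic algorithm which moves all but an $\varepsilon$ fraction of a divisible misplaced load in $O(n^2D\log(1/\varepsilon))$ steps; see Theorem 1.
- We show that a randomized version reaches the exact allocation in $O(n^2D\log n)$ expected steps, after which all nodes cease transmissions; see Corollary 1.
- We prove that every algorithm which does not copy load needs $\Omega(n^2D\log(1/\varepsilon))$ steps in the worst case, for $n\ge128$, $D\ge8\log_2n$, and $\varepsilon\le1/2$; see Theorem 2. Thus, even when information crosses the network in logarithmic time, load can need quadratic time.
- We show that the resulting cubic bound for always strongly connected networks holds even if all in-degrees and out-degrees are at most two; see Theorem 3.
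- We give upper and lower bounds for delivering one data set when a limited number of copies is allowed; see Theorem 4. These two bounds do not match in general.

## II. Notation and Background

**Graph-Theoretic Notions.** The network is a sequence of digraphs $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k=0,1,\dots$, with $n=|\mathcal V|\ge2$. A link $(u,v)\in\mathcal E[k]$, also written $u\to v$, allows $u$ to transmit to $v$ at step $k$. A message is *flooded* if every node that knows it sends it to all its out-neighbors at every step. The sequence has *flooding time at most $D$* if a flood started by any node at any step reaches all nodes within $D$ steps.

In this case, the union of any $D$ consecutive graphs is strongly connected. Conversely, if the union of any $l$ consecutive graphs is strongly connected, the flooding time is at most $l(n-1)$.

**Node Operation.** Node $v$ holds a load $x_v[k]\ge0$ at the beginning of step $k$. It first observes its current neighbors. It then sends to each out-neighbor a message and a nonnegative amount of load, with the amounts summing to at most $x_v[k]$. Everything sent arrives at the end of the step. Load that is sent leaves the sender. Local computation is unrestricted.

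**Covers by Intervals.** Consider a finite family of closed intervals and a minimal subfamily with the same union. Sorting this subfamily and taking its members alternately splits it into two families of pairwise disjoint intervals. One of them has total length at least half the measure of the union. We call this the *covering property*.

## III. Problem Formulation

As in [1], node $v$ has memory $\nu_v$, of which $\delta_v$ is unavailable, and the total load is $\mu=\sum_v x_v[0]$. The optimal amount for node $v$ is

$$
w_v=\frac{\mu+\sum_u\delta_u}{\sum_u\nu_u}\,\nu_v-\delta_v ,
$$

so that $\sum_v w_v=\mu$. The *surplus* of $v$ and the *misplaced load* are

$$
s_v[k]=\max\{x_v[k]-w_v,\,0\},\qquad e[k]=\sum_v s_v[k].
$$

The allocation is complete when $e[k]=0$. Load balancing is the case of equal $w_v$. Routing is the case in which only one $w_v$ is nonzero.

Let $T(n,D,\varepsilon)$ be the smallest $k$ for which some algorithm guarantees

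$$
\mathbb E\,e[k]\le\varepsilon\,e[0] \tag{1}
$$

for all inputs and graph sequences satisfying Assumptions 1–3 below. Our aim is to determine $T(n,D,\varepsilon)$.

## IV. Data Allocation Algorithm over Dynamic Directed Networks

**Assumption 1.** The graph sequence is fixed in advance and is unknown to the nodes. Its flooding time is at most $D$, and the nodes know $D$.

**Assumption 2.** Nodes have unique IDs. At each step, a node sees the sets of IDs of its in-neighbors and out-neighbors.

**Assumption 3.** We have $w_v\ge0$ for all $v$. There is no limit on the load that a link carries or that a node holds in transit.

Our algorithms do not use the IDs of in-neighbors. Unlike [1], we do not require the same links to reappear in every time window. Our lower bounds rely on this freedom.

The algorithm operates in *epochs* of $2D$ steps.

**Algorithm 1** (for each node, in each epoch)

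- **Step 1. Flooding:** For $D$ steps, flood the tuples $(\mathrm{ID}_v,x_v,\delta_v,\nu_v)$ and move no load. Afterwards, every node knows $n$, all targets, and all surpluses $s_v$. Let $H=\max_v s_v$. If $H=0$, cease transmissions.
- **Step 2. Ranking:** Number the nodes so that $s_1\ge\dots\ge s_n$, breaking ties by ID. Set $q=H/(16n)$. Call a pair $(i,j)$ *steep* if
$$
i<j\quad\text{and}\quad s_i-s_j\ge4q\,(j-i). \tag{2}
$$
- **Step 3. Transferring:** During the next $D$ steps, for every steep pair $(i,j)$, node $i$ sends the amount $q$ to node $j$ the first time that the link $i\to j$ is present.

A sender does not know how many other nodes are sending to the same receiver. Condition (2) makes this harmless. If a node receives from $b$ senders, one of them is at least $b$ ranks away, so the difference in surplus is large enough to absorb all $b$ transfers.

**Remark 1.** If every $\mathcal G[k]$ is strongly connected, no global parameter is needed. After flooding IDs for $t$ steps, each node knows at least $\min\{t+1,n\}$ of them. The first $t$ at which it knows at most $t$ IDs is therefore $t=n$, and all nodes can then start with $D=n-1$. This counting rule is from [2].

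**Comparison with Previous Works.** The closest results concern undirected dynamic networks. There, load balancing takes $O(l\,n^2\log(1/\varepsilon))$ steps when the error is measured by the variance [3]; see also [4], [5]. Quadratic lower bounds are known for matching-based algorithms [4] and for smooth memoryless updates [6]. Suitably lazy random walks take polynomial time, while simple random walks can take exponential time [7].

Over dynamic digraphs, push-sum [8] computes an average as a ratio without equalizing the masses, and its general convergence bound is exponential in $n$ [9]. The recent results of [10] also concern computation. Weight balancing [11] makes diffusion possible over a fixed digraph. Adversarial routing methods such as [12] compare the current queues at both ends of a link.

Our analysis borrows from [3] the idea of sorting the values and crossing every resulting cut. Lemma 2 is a discrete form of Nash's argument [13], and the lower bounds use Yao's averaging principle [14].

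### A. Convergence of Algorithm 1

We first bound the progress made in one epoch.

**Lemma 1.** Let $s$ and $s'$ be the surplus vectors before and after an epoch with $H>0$. Node $v$ sends at most $s_v/4$ and receives at most $(H-s_v)/4$. Moreover,

$$
\sum_v s'_v\le\sum_v s_v,\qquad \sum_v (s'_v)^2\le\sum_v s_v^2-\frac{H^2}{32n}.
$$

**Lemma 2.** Suppose a nonnegative vector in $\mathbb R^n$ is updated repeatedly. Suppose no update increases its sum, and each update decreases its sum of squares by at least $H^2/\kappa$, where $H$ is its largest entry before the update. Then any $\lceil4\kappa n\rceil$ consecutive updates reduce its sum by at least half.

*Proofs:* See Appendix A. ∎

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies $e[k]\le\varepsilon\,e[0]$ for all $0<\varepsilon\le1/2$ and

$$
k\ge256\,n^2D\,\lceil\log_2(1/\varepsilon)\rceil .
$$

At every step, $x_v[k]\le w_v+\max_u s_u[0]$.

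*Proof:* By Lemmas 1 and 2, the misplaced load halves every $128n^2$ epochs. It never increases within an epoch, since nodes send only from their surplus. By Lemma 1, no surplus ever exceeds the value of $H$ at the start of the epoch. ∎

The next result gives exact convergence in finite time with transmission stopping.

**Corollary 1.** Under Assumptions 1–3, there is a randomized algorithm in which all nodes cease transmissions simultaneously, and only when $x_v=w_v$ for all $v$. For every $0<p<1$, this happens within

$$
256\,n^2D\,\lceil\log_2(n/p)\rceil+D
$$

steps with probability at least $1-p$. If the initial loads and the targets are integers, only integer amounts of load are moved.

*Proof:* See Appendix B. ∎

## V. Lower Bounds

We now show that Algorithm 1 is optimal up to a constant factor. The following two theorems hold even if the nodes share random bits and know $n$, all initial loads, and all targets.

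**Theorem 2.** There is an absolute constant $c>0$ such that, for $n\ge128$, $D\ge8\log_2n$, and $0<\varepsilon\le1/2$,

$$
T(n,D,\varepsilon)\ge c\,n^2D\ln(1/\varepsilon).
$$

If $D\le n$, the bound holds already for sequences in which every graph is strongly connected. If $D>n$, it holds for sequences in which the union of any $\lfloor D/n\rfloor$ consecutive graphs is strongly connected.

*Proof:* See Appendix D. ∎

The intuition is as follows. The load must climb about $\log_2 n$ levels. At each level, one randomly chosen node has a link to the next level. Occasionally, all other nodes of the level receive a link that looks the same but leads to the bottom. Such a trap is rare, but it involves many senders. A node that sees an upward link is therefore facing a trap with probability $3/4$, and it learns the truth only after the links have been redrawn.

The network in this proof changes slowly. It is constant for $\Theta(D)$ steps at a time when $D\le n$, and then $O(\log n)$ links change in expectation. It does use large degrees, which the next theorem avoids.

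**Theorem 3.** Let $n\ge128$ and $0<\varepsilon\le1/2$. Guaranteeing (1) requires $k=\Omega(n^3\log(1/\varepsilon))$ even if every $\mathcal G[k]$ is strongly connected and has all in-degrees and out-degrees at most two.

*Proof:* See Appendix E. ∎

**Corollary 2.** In the range of Theorem 2, $T(n,D,\varepsilon)=\Theta(n^2D\log(1/\varepsilon))$. Over sequences in which the union of any $l$ consecutive graphs is strongly connected, with $l$ known, the optimal worst-case time is $\Theta(l\,n^3\log(1/\varepsilon))$.

*Proof:* Combine Theorems 1 and 2, taking $D=l\cdot n$ for the second claim. ∎

By comparison, a fixed strongly connected digraph needs only $2(n-1)$ steps, since the nodes can flood the topology and then use shortest paths.

**Remark 2.** Seeing the IDs of out-neighbors is essential. Suppose nodes see only port numbers, which are shuffled uniformly at every step. Take a path $h_0\to\dots\to h_m$ and $m$ further nodes, each with links from every $h_j$ and a link to $h_0$. Give $h_j$ the weight $(m+1)^{j-m}$ and the further nodes weight zero, and start one unit of load at a further node.

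A transfer from any $h_j$ does not increase the weighted load in expectation. Transfers into $h_0$ increase it by at most $(m+1)^{-m}$ per step. Delivering half the load to $h_m$ in expectation thus takes at least $(m+1)^m/2=n^{\Omega(n)}$ steps.

## VI. Allocation with Spare Copies

Data, unlike other loads, can be copied if storage is available. Consider one indivisible data set which must be delivered to a node $z$. A holder may now send copies and may delete its own copy. We call an algorithm a *$\rho$-copy algorithm* if, on every sequence with flooding time at most $D$, at most $\rho$ nodes hold a copy at the beginning of any step. Copies that have just arrived are counted.

Without copying, Theorem 2 and Markov's inequality give a worst-case expected delivery time of $\Omega(n^2D)$. One spare copy improves on this by a polynomial factor.

**Theorem 4.** Under Assumptions 1 and 2, the following hold.

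(i) There is a 2-copy algorithm with expected delivery time $O(nD\min\{D,\sqrt n\}\log n)$.

(ii) For $n\ge128$ and $8\log_2n\le D\le n$, every $\rho$-copy algorithm has worst-case expected delivery time $\Omega(\min\{nD/\rho,\ n^2/\rho^2\})$.

*Proof:* See Appendix F. ∎

For $D=\lceil8\log_2n\rceil$, the second copy therefore reduces the optimal time from $n^2$ to $n$, up to logarithmic factors.

## VII. Conclusions and Future Directions

We determined the worst-case time needed to move a conserved load over a dynamic directed network with visible neighbor IDs and long messages. It is $\Theta(n^2D\log(1/\varepsilon))$ for $D\ge8\log_2n$, and hence cubic for always strongly connected networks. We also obtained exact allocation with transmission stopping, and showed that a spare copy helps substantially.

Two questions remain open. The messages of Algorithm 1 contain up to $n$ tuples, and we do not know whether short messages can achieve the same time. For two copies and $D=n$, our bounds leave a gap between $n^2$ and $n^{5/2}\log n$.

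## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We identify nodes with their ranks. Since $\sum_v(x_v-w_v)=0$, we have $s_n=0$. Let $\mathcal A$ be the set of steep links that appear during Step 3, and let

$$
\Gamma=\sum_{(i,j)\in\mathcal A}(s_i-s_j).
$$

We first show that $\Gamma\ge H/2$. The union of the graphs of Step 3 is strongly connected. For each $m<n$, it thus has a link $(i,j)$ with $i\le m<j$. The intervals $[i,j]$ of these links cover $[1,n]$. Take a minimal subcover. By the covering property, its lengths $j-i$ sum to less than $2n$. Its differences $s_i-s_j$ sum to at least $s_1-s_n=H$. The links that are not steep contribute at most $4q\cdot2n=H/2$ to the latter sum, so $\Gamma\ge H/2$.

Let $a_v$ and $b_v$ be the numbers of links of $\mathcal A$ leaving and entering $v$. The links leaving $v$ have distinct positive integer lengths. The longest has length at least $a_v$, so (2) gives $4qa_v\le s_v$. In the same way, $4qb_v\le H-s_v$. This proves the bounds on the amounts sent and received.

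The lengths of the links leaving $v$ also sum to at least $a_v^2/2$, and similarly for $b_v$. By (2),

$$
\sum_v(a_v^2+b_v^2)\le4\sum_{(i,j)\in\mathcal A}(j-i)\le\frac{\Gamma}{q}.
$$

Put $y_v=s_v+q(b_v-a_v)\ge0$. Then $s'_v\le y_v$ and $\sum_v y_v=\sum_v s_v$. Finally,

$$
\sum_v y_v^2-\sum_v s_v^2=-2q\Gamma+q^2\sum_v(b_v-a_v)^2\le-q\Gamma\le-\frac{H^2}{32n}.\qquad∎
$$

**Proof of Lemma 2.** Let $S$ be the sum before the first of the updates, and let $Q$ be the current sum of squares. We may assume that $Q$ stays positive. Since $Q\le HS$, an update gives $Q'\le Q-Q^2/(\kappa S^2)$. Hence

$$
\frac1{Q'}\ge\frac1Q+\frac1{\kappa S^2}.
$$

After $\lceil4\kappa n\rceil$ updates we have $Q\le S^2/(4n)$, and the sum is at most $\sqrt{nQ}\le S/2$. ∎

## Appendix B: Proof of Corollary 1

After the first flood, all nodes compute the same plan. They repeatedly pair the smallest ID that has a remaining surplus with the smallest ID that has a remaining deficit, and form a *parcel* equal to the smaller of the two amounts. Each parcel settles a node, so there are at most $n$ parcels. Their sizes are integers if the inputs and targets are.

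For each parcel, the nodes simulate Algorithm 1 on a virtual unit load, which they transmit as numbers in messages. It starts at the parcel's origin, and its target is one at the parcel's destination and zero elsewhere. The destination has no virtual surplus and never sends virtual load.

At the start of Step 3, a holder $u$ other than the destination draws $\theta$ uniformly from $[0,s_u)$, where $s_u$ is its virtual load. It sends the whole parcel along with its $m$th virtual transfer if $(m-1)q\le\theta<mq$. A parcel moves at most once per epoch.

The virtual loads depend only on the graph sequence. By induction on the epochs, the probability that the parcel is at $v$ equals the virtual load of $v$. By Theorem 1 and a union bound, some parcel is undelivered after $256n^2Dt$ steps with probability at most $n2^{-t}$.

The nodes also flood the positions of the parcels in Step 1. They stop at the end of the first flood which shows that all parcels have arrived. ∎

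## Appendix C: Tools for the Lower Bounds

In Appendices D and E, one unit of load must reach a node $z$. This is the instance of Section III with $\mu=1$, all $\nu_v=2$, $\delta_z=0$, and $\delta_v=1$ for $v\ne z$. Thus $e[k]=1-x_z[k]$.

We use random graph sequences which are independent of the algorithm's random bits. We may fix these bits, because a bound on the average over sequences, valid for every choice of bits, implies the same bound in expectation for some fixed sequence.

In the lower bounds, an *epoch* is a block of $K$ steps during which the graph is constant. Every graph contains a *delay line* $r_0\to r_1\to\dots\to r_K$, in which $r_{i-1}$ is the only in-neighbor of $r_i$. The load starts at $r_0$.

**Lemma 3.** Fix the history before an epoch.

(i) If two graphs give the same neighbor sets to every node that has a path of fewer than $K$ links to $u$ in the first graph, then $u$ acts identically in both throughout the epoch.

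(ii) The total load sent by $r_K$ during the epoch is at most the load on the delay line at its start.

*Proof:* For (i), induction on $t=1,\dots,K$ shows that every node at distance at most $K-t$ from which $u$ is reachable acts identically in the first $t$ steps. For (ii), load from outside the line must cross $K+1$ links to reach $r_K$, and it crosses at most one per step. ∎

We also use the following identity. If the nodes have fixed weights $\varphi_v$, and $F_{uv}$ is the load sent on $(u,v)$ during some period, then $\sum_v\varphi_vx_v$ changes over that period by

$$
\sum_{(u,v)}F_{uv}\,(\varphi_v-\varphi_u). \tag{3}
$$

Finally, put $\eta=2700/n^2$, so that $\eta\le1/6$ for $n\ge128$. Suppose we have shown that

$$
\mathbb E\,e[k]\ge(1-\eta)^{\lceil k/\tau\rceil}\quad\text{for all }k. \tag{4}
$$

Then (1) requires $\lceil k/\tau\rceil\ge\ln(1/\varepsilon)/(2\eta)\ge2$, and hence

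$$
k\ge\frac{\tau\ln(1/\varepsilon)}{4\eta}=\Omega\big(n^2\tau\log(1/\varepsilon)\big). \tag{5}
$$

## Appendix D: Proof of Theorem 2

Assume first that $D\le n$. Let $K=\lfloor D/5\rfloor\ge D/6$, and choose $L$ with $n/48<2^L\le n/24$.

**Nodes.** Besides the delay line, there are

- hubs $h_0,\dots,h_L$, with $z=h_L$;
- for each level $j=0,\dots,L-1$, a set $S_j$ of $m_j=2^{j+2}$ senders, and two gates;
- a pool $P$ containing all remaining nodes.

The hubs, senders, and gates number at most $6\cdot2^L\le n/4$. The line has at most $n/4$ nodes. Thus $|P|\ge n/2$.

**Links.** In every epoch, $r_K$ points to $h_0$ and to all pool nodes, and every node outside the line points to $r_0$. For $j<L$, hub $h_j$ points to all of $S_j$, and hub $h_{j+1}$ points to both gates of level $j$.

At the start of each epoch, we make the following independent choices at each level $j$.

1. Choose a sender $a_j\in S_j$ uniformly.
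2. Choose one of the two gates uniformly and call it $b_j$. Call the other $d_j$.
3. Set a *trap* with probability $p_j=3/(m_j-1)\le2^{-j}$.

We add the links $a_j\to b_j\to h_{j+1}$. If there is a trap, we also add $u\to d_j$ for all $u\in S_j\setminus\{a_j\}$, and we call $d_j$ *discarded*. The only out-neighbor of $d_j$ is $r_0$.

At the end of the epoch, the discarded gates exchange roles with distinct pool nodes chosen uniformly at random. Every node keeps its load.

**Flooding time.** Each graph is strongly connected. Any flood reaches $r_0$ within $K+2$ steps. After $K+1$ more steps, it has reached the whole line and $h_0$. One step after reaching $h_j$, it has reached all of $S_j$. Among the next three steps, two consecutive ones lie in the same epoch, and these carry it to $h_{j+1}$. Once all hubs are reached, one more step reaches all remaining nodes. The flooding time is therefore at most

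$$
2K+4L+4\le 2D/5+4\log_2n\le D.
$$

**Potential.** Give $h_j$ and the senders of level $j$ the weight $4^{j-L}$. Give the gates of level $j$ the weight $4^{j+1-L}$, and give the line and the pool weight zero. Let $\Phi=\sum_v\varphi_vx_v$ be the weighted load. Initially $\Phi=0$, and at all times $e\ge1-\Phi$.

Fix the history before an epoch, and let $\Phi_0$ be the potential at its start. All weights are at most one, so the line and the pool together hold at most $1-\Phi_0$. When the traps are drawn, we immediately lower the weights of the discarded gates to zero. This does not increase $\Phi$. We now apply (3) up to any step of the epoch. Only two kinds of links can lead to a larger weight.

*The link $r_K\to h_0$.* By Lemma 3(ii), it contributes at most $4^{-L}(1-\Phi_0)$.

*A link from a sender $u\in S_j$ to a gate $\gamma$.* The only nodes that can reach $u$ without traversing the whole line are $u$, nodes of the line, the hubs $h_0,\dots,h_j$, and the senders and gates of lower levels. By Lemma 3(i), the amount $F_{u\gamma}$ is determined by the choices at lower levels and by the out-neighbors of $u$.

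Condition on those lower-level choices. Node $u$ has a link to at most one gate, and the link $u\to\gamma$ can arise in two ways:

$$
\Pr[a_j=u,\ b_j=\gamma]=\frac1{2m_j},
$$

$$
\Pr[a_j\ne u,\ d_j=\gamma,\ \text{trap}]=\frac{m_j-1}{m_j}\cdot\frac12\cdot p_j=\frac3{2m_j}.
$$

Given that the link exists, $\gamma$ thus has weight $4^{j+1-L}$ with probability $1/4$, and weight zero otherwise. Its expected weight equals the weight of $u$. The link contributes zero to (3) in expectation, whatever amount the algorithm sends.

It remains to account for the exchange of roles. Load enters the pool only from $r_K$, so by Lemma 3(ii) the pool holds at most $1-\Phi_0$ at the end of the epoch. The node that replaces a discarded gate is uniform in $P$ and independent of the loads. The exchange therefore increases $\Phi$ in expectation by at most

$$
\frac{1-\Phi_0}{|P|}\sum_{j=0}^{L-1}2^{-j}\,4^{j+1-L}\le\frac{4\cdot2^{-L}}{|P|}\,(1-\Phi_0).
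$$

**Conclusion.** We have

$$
4^{-L}+\frac{4\cdot2^{-L}}{|P|}\le\frac{2304+384}{n^2}\le\eta .
$$

Hence $\mathbb E[1-\Phi]\ge(1-\eta)(1-\Phi_0)$ at every step of the epoch, and also after the exchange. This gives (4) with $\tau=K\ge D/6$, and (5) proves the theorem for $D\le n$.

For $D>n$, take the construction for flooding time $n$, and follow each step by $\lfloor D/n\rfloor-1$ steps without links. The flooding time is at most $D$. The added steps carry neither information nor load, so (4) holds with $\tau=\lfloor D/n\rfloor\lfloor n/5\rfloor\ge D/12$. ∎

**Remark 3.** The same network is hard for ordinary load balancing. Let all targets be $1/n$. The set $S_{L-1}$ has more than $n/24$ nodes, each of weight $1/4$. The total deficit equals $e$, so $e\ge1/24-4\Phi$. Since $\mathbb E\,\Phi\le\eta\lceil k/\tau\rceil$, accuracy $\varepsilon=1/48$ requires $\Omega(n^2D)$ steps for all sufficiently large $n$.

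## Appendix E: Proof of Theorem 3

Let $h=\lfloor n/4\rfloor$ and $K=n-2h-2$. The nodes are the delay line, the destination $z$, and pairs $P_1,\dots,P_h$, where $P_i$ is the pair at level $i$.

In each epoch, an independent fair coin labels the nodes of $P_i$ as $a_i$ and $d_i$. Put $a_0=r_K$. For $i=1,\dots,h$, node $a_{i-1}$ points to both nodes of $P_i$. The remaining links outside the line are

$$
a_h\to z\to d_h\to d_{h-1}\to\dots\to d_1\to r_0 .
$$

This graph has a Hamiltonian cycle, and its in-degrees and out-degrees are at most two. After the epoch, $a_i$ moves to level $\min\{i+1,h\}$ and $d_i$ to level $\max\{i-1,1\}$, for $i=1,\dots,h$. Every level again has two nodes.

Let $\theta=\pi/(2h-3)$ and

$$
g(i)=\frac{\cos((i-3/2)\theta)}{\cos(\theta/2)} .
$$

Then $1=g(1)=g(2)\ge\dots\ge g(h)=0$. For a node at level $i$, the expected value of $g$ at its next level is at least $g(i)\cos\theta$. This is an equality for $1<i<h$, and it is immediate for $i=1$ and $i=h$.

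Give the line weight one, $z$ weight zero, and level $i$ weight $g(i)$. The weighted load $Y$ is initially one and always satisfies $Y\le e$. Fix the history before an epoch. Let $X_0$ be the load on the line and $X_i$ the load on $P_i$, so that the epoch starts with

$$
Y_0=X_0+\sum_{i=1}^h g(i)X_i .
$$

As soon as the coins are tossed, give each node of a pair the weight of its next level. This lowers $Y$ by at most $(1-\cos\theta)Y_0$ in expectation. Now $a_{i-1}$ has weight $g(i)$, and only the links from $a_{i-1}$ to $P_i$ can lead to a smaller weight.

By Lemma 3(i), the amounts sent on these links depend only on the coins of levels below $i$. Each unit sent therefore loses at most $(1-\cos\theta)g(i)$ in expectation, and it reaches $a_i$ with probability $1/2$.

Let $F_i$ be the total sent by $a_i$ up to any given step of the epoch. Then $F_0\le X_0$ by Lemma 3(ii), and $\mathbb EF_i\le(X_i+\mathbb EF_{i-1})/2$ for $i\ge1$. Since $g$ is nonincreasing, the sum $W=\sum_{i=0}^{h-1}g(i+1)\,\mathbb EF_i$ satisfies $W\le Y_0+W/2$. Thus $W\le2Y_0$, and (3) gives

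$$
\mathbb E\,Y\ge\big(1-3(1-\cos\theta)\big)Y_0\ge\big(1-\tfrac32\theta^2\big)Y_0\ge(1-\eta)Y_0 .
$$

Hence (4) holds with $\tau=K\ge n/2-2$, and (5) completes the proof. ∎

## Appendix F: Proof of Theorem 4

**Proof of (i).** The idea is that a spare copy allows a transfer to be cancelled after its outcome is known.

An initial flood announces all IDs, the origin, and $z$. Each subsequent epoch has $2D$ steps and starts with a single copy. For $u\ne z$, let $p_u$ be the probability that this copy is at $u$, and put $p_z=0$. The vector $p$ will depend only on past graphs and will be known to all nodes. If $p=0$, we are done. Otherwise, set

$$
H=\max_up_u,\qquad N=\min\{D,\sqrt n\},\qquad\Lambda=\lceil\log_2n\rceil+4 .
$$

During the first $D$ steps, each node $u\neq z$ places weighted *marks* on its links as they appear.

1. For each $j=1,\dots,\Lambda$, it places a mark of weight $1/(2\Lambda)$ on its first link $u\to v$ with $p_u-p_v\ge2^{-j}H$.
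2. An agreed node $a$ with $p_a=H$ starts a flood carrying the list $\{a\}$. A newly reached node adopts the list of one sender, which becomes its parent. In each step, a reached node appends those out-neighbors that are not yet on its list, and then sends the list to all out-neighbors. The link to the $i$th node that it appends gets a mark of weight $1/(2i\Lambda)$. We call $i$ the *index* of this link.

Ties are broken by ID. The weights at a node sum to at most one. Using one uniform random number, a holder other than $z$ can thus send at most one extra copy, selecting each mark with probability equal to its weight. It attaches a second random number to the copy.

During the last $D$ steps, the nodes flood all links and marks, and all compute the same acceptance probability for each mark. The two holders use the attached number to decide which of them deletes its copy. In this way, we can move any amount of probability up to $p_u$ times the weight across each mark of $u$. We show that these amounts can be chosen to decrease $\sum_up_u^2$ by at least $H^2/(2^{13}N\Lambda)$. Resetting $p_z$ to zero only helps.

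Take the path from $a$ to $z$ in the tree of parents, and end it at the first node with $p_v\le H/2$. Every node on a list has been reached by the end of the step in which it is appended. Hence each node of the path after $a$ was appended by its parent. Lists only grow along the path, so the indices of its links sum to at most $n$.

If $D\le\sqrt n$, call every link of the path *wide*. Otherwise, call a link wide if its index exceeds $\sqrt n$. The path splits into at most $N$ wide links and at most $N+1$ maximal runs of other links. To each piece which starts at $u$ and ends at $v$ with $p_v<p_u$, assign the interval $[p_v,p_u]$. These intervals cover $[H/2,H]$, so one of two cases holds.

*Case 1: the intervals of the runs have total length at least $H/4$.* Here $N=\sqrt n$. Move $f=H/(4N\Lambda)$ along each of these runs. This is allowed, since every sender has $p_u>H/2$ and every index is at most $N$. The runs are node-disjoint, so the sum of squares decreases by at least

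$$
\frac{fH}{2}-2(N+1)f^2\ge\frac{H^2}{16N\Lambda}.
$$

*Case 2: the intervals of the wide links cover a set of measure at least $H/4$.* Those shorter than $H/(8N)$ cover at most $H/8$. By the covering property, we can choose disjoint intervals among the rest with total length at least $H/16$.

The sender of each chosen link has a mark of the first kind whose interval contains the upper half of the chosen interval. Applying the covering property to these marks gives at most $N$ marks with disjoint intervals of total length at least $H/64$. Their endpoints are distinct nodes.

Across a mark with interval length $\gamma$, move $\gamma/(2\Lambda)$. This is allowed because $\gamma\le p_u$, and it decreases the sum of squares by at least $\gamma^2/(2\Lambda)$. By the Cauchy–Schwarz inequality, the total decrease is at least $H^2/(2^{13}N\Lambda)$.

By Lemma 2, the probability that the data set is undelivered halves every $O(nN\Lambda)$ epochs. This proves (i).

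**Proof of (ii).** Take a delay line with $K=\lfloor D/5\rfloor$, and start the data set at $r_0$. Split the nodes other than the line and $z$ into sets $A$ and $B$, each of size at least $n/3$. Node $r_K$ points to all of $A$, and every node outside the line points to $r_0$.

In each epoch of $K$ steps, choose $a\in A$ and $b\in B$ uniformly and independently. Add links from $a$ to all of $B$, and the link $b\to z$. Every graph is strongly connected, and the flooding time is at most $2K+5\le D$.

Node $z$ can receive a copy during an epoch only if $b$ holds one at its start, or if $a$ sends one to $b$. Fix the earlier history. The first event has probability at most $3\rho/n$, and it is impossible in the first epoch.

For the second event, consider the graph in which *every* node of $A$ points to all of $B$. Adding links does not increase the flooding time, so the algorithm keeps at most $\rho$ copies in this graph too. By Lemma 3(i), whose proof also applies when copying is allowed, each $u\in A$ acts in this graph exactly as it does when $a=u$, regardless of $b$.

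At any given step, $a$ therefore holds a copy for at most $\rho$ choices of $a$. It sends copies to at most $\rho$ nodes, which it chooses independently of $b$. The probability that it sends one to $b$ at that step is at most $(3\rho/n)^2$.

Delivery within $k$ steps thus has probability at most $k\beta$, where

$$
\beta=\frac{3\rho}{nK}+\frac{9\rho^2}{n^2}.
$$

The expected delivery time is at least $\sum_{k\ge0}\max\{1-k\beta,0\}\ge1/(2\beta)$, which proves (ii). ∎
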